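# Minimum Volume Enclosing Ellipsoids of Tall Point Sets: Any Fixed Volume Ratio in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of $n$ points that affinely spans $\mathbb R^d$, and let $0<\gamma\le 1$. For every fixed $\delta>0$, we give a Las Vegas algorithm that encloses $S$ in an ellipsoid of volume at most $1+\gamma$ times the minimum. Its expected cost in the real-number model is
$$O\big(nd^{1+\delta}\gamma^{-1/3}\log^6(2/\gamma)+(d/\gamma)^C\big),$$
where $C$ depends only on $\delta$. For fixed $\gamma$ and $n\ge d^C$, this is within a factor $O(d^\delta)$ of the input size. The best previous leading term for this guarantee was $nd^2/\gamma$, up to logarithms. The bound uses fast rectangular matrix multiplication. The algorithm also returns a dual certificate and a core set in the volume sense.

## 1. Introduction

**The MVEE Problem.** The input is a set $S=\{p_1,\dots,p_n\}$ whose affine hull is $\mathbb R^d$. We seek $\mathrm{MVEE}(S)$, the unique ellipsoid of least volume that contains $S$.

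**Remarks.** Two measures of accuracy are in use for an ellipsoid $E\supseteq S$.

- $E$ is a *$(1+\epsilon)$-approximation*, in the terminology of Kumar and Yıldırım [1], if $\operatorname{vol}E\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S)$.
- $E$ has *volume ratio $1+\gamma$* if $\operatorname{vol}E\le(1+\gamma)\operatorname{vol}\mathrm{MVEE}(S)$.

A fixed volume ratio is the more demanding goal, since it corresponds to $\epsilon$ of order $1/d$.

## 2. Applications and Related Problems

The dual problem is D-optimal design in statistics. Enclosing ellipsoids also round polytopes for optimization and sampling. By polarity, the centrally symmetric case is the problem of inscribing a largest ellipsoid in a symmetric polytope given by inequalities. Todd's book [2] surveys these connections.

## 3. Previous Work

The bounds below are for volume ratio $1+\gamma$.

- **Core set algorithms.** The main theorem of [1] gives a $(1+\epsilon)$-approximation in $O(nd^2\alpha+\alpha^{4.5}\log(\alpha/\epsilon))$ operations, where $\alpha=O(d\log d+d/\epsilon)$. The leading term is thus $nd^4/\gamma$. Kumar and Yıldırım [3] and Todd and Yıldırım [4] obtained $O(nd^3/\gamma)$.
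- **Fixed-point algorithms.** Cohen, Cousins, Lee and Yang [5] make $O(d\gamma^{-1}\log(n/d))$ passes over the data. Woodruff and Yasuda [6] accelerate the passes by lazy updates and rectangular matrix multiplication. They report the leading term $O(nd^2\gamma^{-1}\log(n/d))$, the best we know of for tall inputs, and ask for the optimal running time.
- **High-accuracy algorithms.** Clarkson's method [7] makes $O(d^2)$ passes. Li, Yu, Jiang, Gao and Han [8] obtain a doubly logarithmic dependence on the accuracy for nondegenerate inputs, after a phase whose length depends on the instance. Van den Brand, Lee, Sidford and Song [9] solve tall dense linear programs in nearly linear time. Our problem has $\Theta(d^2)$ variables, so its explicit constraint matrix already has order $nd^2$ entries.

## 4. Motivation

We consider the regime $n\gg d$ of [1]. One pass over the data can cost as little as $nd^{1+\delta}$, so the aim is to do only a few passes' worth of work. Two observations make this possible.

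- We output an average of iterates, and a constraint is never violated again once it has been noticed. A test that is run $T$ times therefore only needs to notice violations of about $T$ times the current slack. Such a coarse test can examine many points at once, through two signed sums of the points.
- Signed sums create cross terms between different points. When each point is scaled by its slack at a well-centered ellipsoid, the optimality conditions bound these cross terms for every input.

Several tools are borrowed. Sampling constraints and then adding violators is due to Clarkson [7]. Averaging solutions of sampled subproblems appears, for example, in Objois and Vladu [10]. Monitoring slacks with sketches on dyadic time scales is used in [9]. Sign sketches and dyadic search come from [11, 12]. Rectangular multiplication was brought to this problem in [6].

## 5. Preliminaries

- We write $E_{Q,c}=\{x:(x-c)^TQ(x-c)\le1\}$. Its volume is $\beta_d\det Q^{-1/2}$, where $\beta_d$ is the volume of the unit ball.
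- We put $m=d+1$ and $q_i=(p_i,1)\in\mathbb R^m$.
- Real arithmetic, comparisons, square roots, logarithms and drawing a uniform random index have unit cost.
- We put $\Lambda=\log(2m/\gamma)$. The symbol $\Pi$ stands for any quantity bounded by a fixed power of $m/\gamma$.

**Matrix multiplication.** Let $\kappa\ge m$ be such that, for all $k$, products of shapes $(k\times m)(m\times m)$ and $(m\times k)(k\times m)$ cost $O(k\kappa)+m^{O(1)}$ operations. The same bound then holds for evaluating $k$ forms $x_j^THy_j$ with a common $H$.

Classical multiplication gives $\kappa=m^2$. Lotti and Romani [13] proved that the exponent $\omega(1,1,K)$ of the product $(m\times m)(m\times m^K)$ satisfies $\omega(1,1,K)-K\to1$ as $K\to\infty$. The exponent is invariant under permuting the three dimensions. Working in blocks of $m^K$ vectors, we may therefore take $\kappa=m^{1+\delta}$ for any fixed $\delta>0$.

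**A matrix inequality.** For an $m\times m$ matrix $Z\succ0$, let $\psi(Z)=\operatorname{tr}Z-m-\log\det Z\ge0$. Then
$$\|Z-I\|_F\le\sqrt{2\psi(Z)}+2\psi(Z).\tag{1}$$
Indeed, each eigenvalue satisfies $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max\{1,\lambda\})$. With $x=\|Z-I\|_F$, this gives $x^2\le2(1+x)\psi(Z)$, and (1) follows.

## 6. Core Sets

Let $X\subseteq S$.

- $X$ is a *volume core set* if $\operatorname{vol}\mathrm{MVEE}(S)\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X)$. This is the notion of [3, 4], with the accuracy rescaled. Size $O(d/\epsilon)$ is known to be attainable [14, 15].
- $X$ is a *containment core set* if $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$. This stronger notion is the one in [1].

## 7. A Snapshot of Main Results

Fix $\delta>0$, and let $C$ be a large constant depending on $\delta$. All running times are expected.

- Volume ratio $1+\gamma$, for $0<\gamma\le1$, is achieved in
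$$O\big(nd^{1+\delta}\gamma^{-1/3}\log^6(2/\gamma)+(d/\gamma)^C\big)$$
operations (Theorem 3).
- For every $\epsilon\ge1/d$, a $(1+\epsilon)$-approximation and a volume core set of at most $d+\lceil d/\epsilon\rceil$ points are computed in $O(nd^{1+\delta}+d^C)$ operations.
- With classical multiplication the leading term is $O(nd^2\gamma^{-1/3}\Lambda^6)$, compared with $nd^3/\gamma$ in [3, 4].

The additive term is much larger than the one in [1], so these are improvements only when $n$ exceeds a large power of $d/\gamma$. For containment core sets we match the size $\alpha$ of [1] only when $\epsilon=O(1/d)$ (Corollary 1).

## 8. Optimization Formulation

A *design* is a probability vector $u\in\mathbb R^n$. Put $\Sigma(u)=\sum_iu_iq_iq_i^T$. The dual problem (D(S)) maximizes $\log\det\Sigma(u)$ over designs. We call $u$ *$\gamma$-optimal* if $\Sigma(u)\succ0$ and
$$q_i^T\Sigma(u)^{-1}q_i\le m+\gamma\qquad\text{for all }i.$$
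This property is invariant under invertible linear maps of the $q_i$.

The primal problem maximizes $\log\det M$ subject to the nonnegativity of the *slacks*
$$\ell_i(M)=1-q_i^TMq_i.$$
For a set $W$ of indices, let $P(W)=\{M\succeq0:\ell_i(M)\ge0\text{ for all }i\in W\}$.

## 9. Relating MVEE(S) to D(S)

For a design $u$, let $c=\sum_iu_ip_i$ and $V=\sum_iu_i(p_i-c)(p_i-c)^T$. The following facts are standard [2].

**Lemma 1.** *If $u$ is $\gamma$-optimal, then $E(u):=E_{V^{-1}/(d+\gamma),\,c}$ contains $S$. If $w$ is a design supported on $X\subseteq S$ with $\Sigma(w)\succ0$, then*
$$\frac{\operatorname{vol}E(u)}{\operatorname{vol}\mathrm{MVEE}(X)}\le\Big(1+\frac\gamma d\Big)^{d/2}\Big(\frac{\det\Sigma(u)}{\det\Sigma(w)}\Big)^{1/2}.$$
*In particular, $E(u)$ has volume ratio $1+\gamma$ when $\gamma\le1$.*

**Proof.** A Schur complement gives $\det\Sigma(u)=\det V$ and
$$q_i^T\Sigma(u)^{-1}q_i=1+(p_i-c)^TV^{-1}(p_i-c).\tag{2}$$
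This proves the containment, and $\operatorname{vol}E(u)=\beta_d(d+\gamma)^{d/2}\det\Sigma(u)^{1/2}$.

Let $V_w$ be the covariance matrix of $w$. If $E_{Q,z}\supseteq X$, averaging the constraints against $w$ gives $\operatorname{tr}(QV_w)\le1$. Hence $\det Q\det V_w\le d^{-d}$, so $\operatorname{vol}E_{Q,z}\ge\beta_dd^{d/2}\det\Sigma(w)^{1/2}$. For the last claim, take $w=u$ and $X=S$, and use $e^{\gamma/2}\le1+\gamma$. ∎

## 10. Algorithm 1

**Parameters.** Set
$$\rho=2m^5,\qquad\mu_{\min}=\gamma/10,\qquad\sigma=\mu_{\min}/(3m).$$
Let $\mu_{\max}\in[\rho,2\rho)$ be a power of two times $\mu_{\min}$. Let $N=2^J$ be the least power of two with $N\ge\rho/\sigma$. Thus $N=\Pi$ and $J=O(\Lambda)$.

Let $\Theta$ be the ceiling of a sufficiently large fixed power of $m/\gamma$. By repeating $\Pi$ points if necessary, we assume that $n\ge\Theta^2$ and that $N$ divides $n$.

**Sample and objective.** Let $R$ consist of $r=\lceil n/\Theta\rceil$ independent uniform indices. We write $\operatorname{avg}_R$ for the average over $i\in R$, with multiplicity. Define
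$$s_i(M)=\max\{\ell_i(M),0\}+\sigma,\qquad \Phi_\mu(M)=\log\det M+\mu\operatorname{avg}_R\log\big(\ell_i(M)+\sigma\big).$$

**Intervals.** A *dyadic interval* is a set $\Delta=\{kh,\dots,(k+1)h-1\}\subseteq\{0,\dots,N-1\}$, where $k$ is an integer and $h\in\{1,2,4,\dots,N/2\}$. Given iterates $M_0,\dots,M_{N-1}$, put
$$M_\Delta=\frac1{|\Delta|}\sum_{t\in\Delta}M_t,\qquad\tau_\Delta=\frac{N}{3J|\Delta|}.$$

```
Require: S, γ ∈ (0,1], ε ≥ γ/d
Normalize the q_i and obtain the index set U (Lemma 2). Draw R.
W ← U ∪ R,  A ← I/(2ρ)
for μ = μ_max/2, μ_max/4, ..., μ_min do                     (one stage)
    s_i ← s_i(A) for all i
    for t = 0, ..., N−1 do
        W_t ← W
        M_t ← approximate maximizer of Φ_μ over P(W_t) (Lemma 4)
        if t = 0 then add to W every i with ℓ_i(M_0) < −σ
        for each dyadic interval Δ whose last element is t do
            add to W every i with ℓ_i(M_Δ) < −σ − τ_Δ s_i      (test)
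        end for
    end for
    A ← A/4 + (3/(4N)) (M_0 + ... + M_{N−1})
end for
Extract a design u and a set X from A and W (Lemmas 7 and 8).
Return u, E(u), X
```

## 11. Analysis of Algorithm 1

We analyze the *ideal run*, in which every test is carried out exactly. It is determined by $R$. The steps are:

- normalization and sampling;
- solution of the subproblems;
- the progress made in one stage;
- a fast randomized implementation of the tests;
- extraction of the design and the core set.

### 11.1 Initialization

We use the following result of [3]. Given $k$ points that affinely span $\mathbb R^d$, one can find in $O(km^3\log m)$ operations a design $u^0$ on $O(m\log m)$ of them such that $q_i^T\Sigma(u^0)^{-1}q_i\le2m$ for all $k$ points.

**Lemma 2.** *In $O(n\kappa)+\Pi$ operations one can find a set $U$ of $O(m\log m)$ indices and apply a linear change of coordinates after which $\|q_i\|^2\le\rho$ for all $i$ and*
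$$P(U)\subseteq\mathcal K:=\{M\succeq0:\operatorname{tr}M\le1\}.$$

**Proof.** First change coordinates so that $\frac1n\sum_iq_iq_i^T=I$. Split the indices into $m^5$ groups of nearly equal size, and compute the mean of $q_iq_i^T$ in each group. By Carathéodory's theorem, $I$ is a convex combination of at most $m(m+1)/2+1\le m^2$ of these means. Gaussian elimination finds one. (This grouping device is from [16].)

Let $Y$ consist of the chosen groups and all $i$ with $\|q_i\|^2>m^4$. Since $\sum_i\|q_i\|^2=nm$, we have $|Y|\le3n/m^3$. Some design $w$ on $Y$ has $\Sigma(w)=I$.

Apply the result of [3] to $Y$, at cost $O(n\log m)$, and let $U$ be the support of $u^0$. Averaging its guarantee against $w$ gives $\operatorname{tr}\Sigma(u^0)^{-1}\le2m$. Hence $q_i^T\Sigma(u^0)^{-1}q_i\le2m^5$ also for $i\notin Y$.

Finally, change coordinates so that $\Sigma(u^0)=I$. For $M\in P(U)$ we get $\operatorname{tr}M=\sum_iu^0_iq_i^TMq_i\le1$. ∎

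For $M\in\mathcal K$ we now have $M\preceq I$ and $|\ell_i(M)|\le\rho$. Each $\ell_i$ is $\rho$-Lipschitz in the Frobenius norm.

**Lemma 3.** *With probability at least $9/10$, the following hold for all $A,M\in\mathcal K$.*

- **(S1)** $\frac1n\sum_i|\ell_i(M)|/s_i(A)\le\operatorname{avg}_R|\ell_i(M)|/s_i(A)+1$.
- **(S2)** $\frac1n\sum_iq_iq_i^T/s_i(A)\preceq\operatorname{avg}_R\,q_iq_i^T/s_i(A)+I/\mu_{\max}$.
- **(S3)** *If $M\in P(R)$, then at most $\Theta^2$ indices have $\ell_i(M)<-\sigma$.*

**Proof.** Consider the functions $|\ell_i(M)|/s_i(A)$ and $q_i^TMq_i/s_i(A)$ on $\mathcal K\times\mathcal K$. They take values in $[0,\rho/\sigma]$ and are $(\rho/\sigma)^2$-Lipschitz in each argument. For any fixed power $\Pi$, the set $\mathcal K$ has a net of radius $1/\Pi$ and size $e^{O(m^2\Lambda)}$.

We have $r\ge\Theta$. So if $\Theta$ is large enough, Hoeffding's inequality and a union bound over pairs of net points show that, with probability at least $19/20$, all sample means are within $1/\mu_{\max}$ of the true means. This gives (S1). Taking $M=xx^T$ for unit vectors $x$ gives (S2).

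For (S3), take a net of radius $\sigma/(2\rho)$. For a net point $M'$, let $Y(M')=\{i:\ell_i(M')<-\sigma/2\}$. If $|Y(M')|>\Theta^2$, then $R$ misses $Y(M')$ with probability at most $e^{-r\Theta^2/n}\le e^{-\Theta}$. So with probability at least $19/20$, $R$ meets all such sets.

Now let $M\in P(R)\cap\mathcal K$, and let $M'$ be its nearest net point. Then $R$ misses $Y(M')$, and $Y(M')$ contains every $i$ with $\ell_i(M)<-\sigma$. ∎

From now on we assume (S1)–(S3).

### 11.2 Subproblems

On the positive definite matrices in $P(R)$,
$$\nabla\Phi_\mu(M)=M^{-1}-\mu\operatorname{avg}_R\,q_iq_i^T/s_i(M).$$

**Lemma 4.** *Let $W\supseteq U\cup R$ and $\mu_{\min}\le\mu\le\mu_{\max}$. In $(|W|+r)\Pi$ operations, with $\Pi$ independent of $\Theta$, one can compute a positive definite $\tilde M\in P(W)$ such that, for all $M\in P(W)$,*
$$\langle\nabla\Phi_\mu(\tilde M),M-\tilde M\rangle\le\mu/N,\tag{3}$$
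$$\langle\tilde M^{-1},M\rangle+\mu\operatorname{avg}_R\,\ell_i(M)/s_i(\tilde M)\le m+2\mu,\tag{4}$$
$$\tfrac\mu2\operatorname{avg}_R\,q_iq_i^T/s_i(\tilde M)\preceq\tilde M^{-1}.\tag{5}$$

**Proof.** The left side of (3) equals
$$\langle\tilde M^{-1},M\rangle-m+\mu\operatorname{avg}_R\frac{\ell_i(M)-\ell_i(\tilde M)}{s_i(\tilde M)}.$$
Since $\ell_i(\tilde M)\le s_i(\tilde M)$, inequality (3) implies (4).

Let $M^*$ be the exact maximizer. It satisfies (3) with right side $0$. Testing with $M=M^*-\theta xx^T$ for small $\theta>0$ shows that $\nabla\Phi_\mu(M^*)\succeq0$. Testing with $M=I/\rho$ shows that $\operatorname{tr}(M^*)^{-1}\le\rho(m+\mu)$. Hence $M^*$ lies in
$$P'=\{M\in P(W):M\succeq\lambda I\},\qquad\lambda=1/\big(\rho(m+\mu_{\max})\big).$$

The set $P'$ lies in the unit Frobenius ball and contains the ball of radius $1/(4\rho)$ about $I/(2\rho)$. On $P'$, the norm and the Lipschitz constant of $\nabla\Phi_\mu$ are at most $\Pi$. Moreover $\Phi_\mu$ is $1$-strongly concave there, because $M\preceq I$.

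We use the ellipsoid method [17]. Consider a concave function with variation at most $v$ on a convex body in the unit ball of $\mathbb R^D$, where the body contains a ball of radius $\varrho$. The method returns a feasible point with error at most $\xi$ in $O(D^2\log(2+v/(\varrho\xi)))$ steps. Here each step costs $(|W|+r)m^{O(1)}$.

By strong concavity we can thus find $\tilde M\in P'$ within any prescribed distance $1/\Pi$ of $M^*$. For a small enough distance, (3) holds and $\nabla\Phi_\mu(\tilde M)\succeq-I\succeq-\tilde M^{-1}$. The last inequality is (5). ∎

### 11.3 Progress in One Stage

A positive definite $A\in P(U\cup R)$ is *$\mu$-centered for $W$* if there is a matrix $G$ such that:

- **(a)** $G\succeq A^{-1}$ and $G\succeq\frac\mu2\operatorname{avg}_R\,q_iq_i^T/s_i(A)$;
- **(b)** $\langle G,M\rangle+\frac\mu2\operatorname{avg}_R\,\ell_i(M)/s_i(A)\le m+3\mu$ for all $M\in P(W)$;
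- **(c)** $\ell_i(A)\ge-3\sigma$ for all $i=1,\dots,n$.

The matrix $G$ is used only in the analysis.

The starting point $A=I/(2\rho)$ is $\mu_{\max}$-centered for $U\cup R$. To see this, take $G=2\rho I+\mu_{\max}\operatorname{avg}_Rq_iq_i^T$. All slacks are at least $1/2$, which gives (a) and (c). The left side of (b) is at most $2\rho+\mu_{\max}\le3\mu_{\max}$.

**Theorem 1.** *If $A$ is $2\mu$-centered for $W$ when the stage with parameter $\mu$ begins, then the new $A$ is $\mu$-centered for the new $W$ when it ends.*

**Proof.** Let $\bar M=\frac1N\sum_tM_t$, and set
$$A'=\tfrac14A+\tfrac34\bar M,\qquad G'=\tfrac14G+\tfrac3{4N}\sum_tM_t^{-1}.$$
Then $A'$ is positive definite and lies in $P(U\cup R)$. Convexity of the matrix inverse gives $G'\succeq(A')^{-1}$.

For $i\in R$, the function $s_i$ is affine and positive on $P(R)$, so
$$\frac1{s_i(A')}\le\frac1{4s_i(A)}+\frac3{4N}\sum_t\frac1{s_i(M_t)}.$$
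Together with (5), this gives the rest of (a). The final $W$ contains every $W_t$, so (4) applies to each $M_t$. The left side of (b) is therefore at most $\frac14(m+6\mu)+\frac34(m+2\mu)=m+3\mu$.

For (c), fix $i$. We claim that
$$\ell_i(\bar M)\ge-2\sigma-s_i/3.\tag{6}$$
This is clear if $i\in W_0$. Otherwise, let $t\le N-1$ be the last time with $i\notin W_t$.

The set $\{0,\dots,t-1\}$ is a disjoint union of at most $J$ dyadic intervals. Each of them was tested without adding $i$, so each satisfies
$$\sum_{t'\in\Delta}\ell_i(M_{t'})\ge-|\Delta|\sigma-\frac{Ns_i}{3J}.$$
Also $\ell_i(M_t)\ge-\rho\ge-N\sigma$, and $\ell_i(M_{t'})\ge0$ for $t'>t$. Summing proves (6).

Since $s_i=\max\{\ell_i(A),0\}+\sigma$, we conclude that
$$\ell_i(A')\ge\tfrac14\ell_i(A)-\tfrac32\sigma-\tfrac14s_i=\tfrac14\min\{\ell_i(A),0\}-\tfrac74\sigma\ge-3\sigma.\qquad∎$$

### 11.4 Finding Violated Constraints

For vectors $a_1,\dots,a_n\in\mathbb R^m$ and a symmetric matrix $H$, define
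$$\Gamma(H)=\sum_i|a_i^THa_i|+\Big(\sum_{i,j}(a_i^THa_j)^2\Big)^{1/2}.$$

**Lemma 5.** *Let $L\ge1$ be an integer. After a randomized preprocessing of $O(nmL)$ operations, a search can be run for any $H$ and $\tau>0$. If $H$ and $\tau$ are independent of the preprocessing, then:*

1. *each $i$ with $|a_i^THa_i|\ge\tau$ is omitted from the output with probability at most $(J+1)(3/4)^L$;*
2. *the search lists at most $v$ indices and costs $O(vL\kappa)+\Pi$, where $v\le2n$ and $\mathbb Ev\le n/N+2JL\,\Gamma(H)/\tau$.*

**Proof.** Place the indices, in uniformly random order, at the leaves of $n/N$ complete binary trees of depth $J$. Identify each node with its set $B$ of leaves.

Draw independent uniform signs $g_j,g'_j$, and store at every node
$$x_B=\sum_{j\in B}g_ja_j,\qquad y_B=\sum_{j\in B}g'_ja_j.$$
Do this for $L$ independent choices of the signs. The sums are computed from the leaves upward.

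Call $B$ *hot* if $|x_B^THy_B|\ge\tau$ for at least one of the $L$ choices. The search visits all roots and the children of every visited hot node. It lists the leaves that it visits. Each level is evaluated as one batch, which gives the stated cost with $v$ the number of visited nodes.

Write $\eta_{jl}=a_j^THa_l$ and $z_B=x_B^THy_B=\sum_{j,l\in B}g_jg'_l\eta_{jl}$.

Let $i\in B$, and condition on everything except $g_i$ and $g_i'$. The mean of $g_ig'_iz_B$ is then $\eta_{ii}$. Hence at least one of the four sign patterns gives $|z_B|\ge|\eta_{ii}|$. A union bound over the ancestors of $i$ proves the first claim.

Given the order, $\mathbb Ez_B^2=\sum_{j,l\in B}\eta_{jl}^2$. A node with $b$ leaves contains a given index with probability $b/n$, and a given pair of distinct indices with probability at most $b^2/n^2$. Therefore
$$\mathbb E|z_B|\le\mathbb E\sum_{j\in B}|\eta_{jj}|+\Big(\mathbb E\sum_{j,l\in B,\ j\ne l}\eta_{jl}^2\Big)^{1/2}\le\frac bn\,\Gamma(H).$$
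By Markov's inequality, the $n/b$ nodes of one level include at most $L\Gamma(H)/\tau$ hot nodes in expectation. Summing over the $J$ internal levels proves the second claim. ∎

Fix a stage with parameter $\mu$. By Theorem 1 and induction, its initial matrix $A$ is $2\mu$-centered, with some witness $G$. We apply Lemma 5 to
$$a_i=q_i/\sqrt{s_i}.$$

For $\Delta=\{kh,\dots,(k+1)h-1\}$, define a *reference* $M'_\Delta$ as follows.

- If $k\le1$, it is $M_0$.
- If $k\ge2$, it is $M_{\Delta'}$, where $\Delta'$ is the last dyadic interval of length $2h$ that ends before $\Delta$ begins.

Put $H_\Delta=M_\Delta-M'_\Delta$.

The reference has already been examined when $\Delta$ is tested, and in the second case $\tau_{\Delta'}=\tau_\Delta/2$. So every $i\notin W$ has $\ell_i(M'_\Delta)\ge-\sigma-\tau_\Delta s_i/2$. Every new index that the test must add therefore satisfies
$$a_i^TH_\Delta a_i=\frac{\ell_i(M'_\Delta)-\ell_i(M_\Delta)}{s_i}>\frac{\tau_\Delta}2.\tag{7}$$
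To carry out the test, we search with $(H_\Delta,\tau_\Delta/2)$ and evaluate $\ell_i(M_\Delta)$ exactly for the listed indices.

The next lemma is the key estimate.

**Lemma 6.** *Let $T=N/h$ be the number of dyadic intervals of length $h$. Then*
$$\sum_{|\Delta|=h}\Gamma(H_\Delta)=O\big(n(T+\sqrt{T/\mu})\big).$$

**Proof.** Put $Z_t=G^{1/2}M_tG^{1/2}$ and $\|H\|_G=\|G^{1/2}HG^{1/2}\|_F$.

*Step 1: the iterates stay close to $G^{-1}$.* By (c), the matrix $A^\circ=A/(1+3\sigma)$ satisfies all $n$ constraints. Also $\log\det A^\circ\ge\log\det A-\mu$, because $3m\sigma\le\mu$. Concavity of $\log\det$ and (4) give
$$\log\det A^\circ\le\log\det M_t+\langle M_t^{-1},A^\circ\rangle-m\le\log\det M_t+2\mu.$$
As $G\succeq A^{-1}$, it follows that $\log\det Z_t\ge-3\mu$. Combining this with (b), applied with parameter $2\mu$ to $M=M_t$, yields
$$\psi(Z_t)+\mu\operatorname{avg}_R\,\ell_i(M_t)/s_i\le9\mu.\tag{8}$$
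Both terms on the left are nonnegative.

*Step 2: a bound on $\Gamma$.* By (8) and (S1), $\sum_i|\ell_i(M_t)|/s_i\le10n$. Since $H_\Delta$ is a difference of two averages of iterates, $\sum_i|a_i^TH_\Delta a_i|\le20n$.

Let $\Xi=\frac1n\sum_ia_ia_i^T$. By (S2), (a) and $G\succeq A^{-1}\succeq I$, we have $\Xi\preceq2G/\mu$. Hence
$$\Big(\sum_{i,j}(a_i^THa_j)^2\Big)^{1/2}=n\,\|\Xi^{1/2}H\Xi^{1/2}\|_F\le\frac{2n}\mu\|H\|_G.$$
We obtain
$$\Gamma(H_\Delta)\le20n+2n\|H_\Delta\|_G/\mu.\tag{9}$$

If $\mu\ge1$, then (1) and (8) give $\|Z_t-I\|_F=O(\mu)$. Thus $\|H_\Delta\|_G=O(\mu)$, and the lemma follows from (9). Assume from now on that $\mu<1$.

*Step 3: the iterates move little in total.* Write $\Phi=\Phi_\mu$ and $\phi_t=\Phi(M_t)-t\mu/N$. For $t<t'$, put $\psi_{t,t'}=\psi(M_t^{-1/2}M_{t'}M_t^{-1/2})$. Expanding $\log\det$ exactly, and using concavity of the other term of $\Phi$, gives
$$\Phi(M_{t'})\le\Phi(M_t)+\langle\nabla\Phi(M_t),M_{t'}-M_t\rangle-\psi_{t,t'}.$$
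Since $M_{t'}\in P(W_t)$, inequality (3) shows that
$$0\le\psi_{t,t'}\le\phi_t-\phi_{t'}.\tag{10}$$

By concavity, (a) and (b),
$$\Phi(M_0)-\Phi(A)\le\langle A^{-1},M_0\rangle-m+\mu\operatorname{avg}_R\,\ell_i(M_0)/s_i\le6\mu.$$
Passing from $A$ to $A^\circ$ does not decrease any slack. So concavity and (3) give
$$\Phi(M_{N-1})\ge\Phi(A^\circ)-\mu/N\ge\Phi(A)-\mu-\mu/N.$$
Therefore $\phi_0-\phi_{N-1}\le8\mu$.

In particular $\psi_{t,t'}\le8$. By (1) and (8), the spectral norm of $Z_t$ is $O(1)$. Applying (1) once more, together with (10), we get
$$\|M_{t'}-M_t\|_G^2\le\|Z_t\|^2\,\|M_t^{-1/2}M_{t'}M_t^{-1/2}-I\|_F^2=O(\phi_t-\phi_{t'}).$$

*Step 4: summation.* For $\Delta=\{kh,\dots,(k+1)h-1\}$, the matrix $H_\Delta$ involves only the times from $t_1=\max\{0,(k-3)h\}$ to $t_2=(k+1)h-1$. Hence $\|H_\Delta\|_G^2=O(\phi_{t_1}-\phi_{t_2})$.

For fixed $h$, each time lies in at most four of these ranges, so $\sum_\Delta\|H_\Delta\|_G^2=O(\mu)$. By Cauchy–Schwarz, $\sum_\Delta\|H_\Delta\|_G=O(\sqrt{T\mu})$. Substituting in (9) completes the proof. ∎

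**Theorem 2.** *Take $L$ to be a sufficiently large multiple of $\Lambda$. The searches and exact evaluations for the tests in one stage of the ideal run have expected cost*
$$O\big(n\kappa\Lambda^5(1+\mu^{-1/3})\big)+\Pi.$$
*With probability at least $9/10$, no search in any stage omits a required index.*

**Proof.** The queries of the ideal run depend only on $R$, so Lemma 5 applies to them.

Fix $h$, and let $T=N/h$. The search threshold is $T/(6J)$. By Lemmas 5 and 6, the $T$ searches visit $O(nJ^2L(1+(T\mu)^{-1/2}))$ nodes in expectation. They also never visit more than $2nT$ nodes. Now
$$\min\{T,(T\mu)^{-1/2}\}\le T^{1/3}\big((T\mu)^{-1/2}\big)^{2/3}=\mu^{-1/3}.$$
So the expected number of visited nodes is $O(nJ^2L(1+\mu^{-1/3}))$. Each costs $O(L\kappa)$, and there are $J$ values of $h$. This proves the cost bound.

There are $O(N\Lambda)$ tests in all. By (S3), each requires at most $\Theta^2$ new indices. By (7) and Lemma 5, each of these is omitted with probability at most $(J+1)(3/4)^L$. Since $\log(N\Lambda\Theta^2)=O(\Lambda)$, a union bound finishes the proof. ∎

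**Remark.** The union bound is over $\Pi$ indices rather than $n$. This is why the running time has no factor $\log n$.

### 11.5 Core Set Size

We first turn the final $A$ into a design, using the lower barrier of Batson, Spielman and Srivastava [18].

**Lemma 7.** *If $A$ is $\mu_{\min}$-centered for $W$, then in $|W|\Pi$ operations one can compute a $\gamma$-optimal design that is uniform on a multiset of $k_0=\Pi$ indices. Here $\Pi$ is independent of $\Theta$.*

**Proof.** Put $\zeta=3\sigma=\gamma/(10m)\le1/20$, $m'=m(1+3\zeta)$ and $\theta=1/((1+\zeta)m')$. Factor $A=FF^T$, and let $b_i=F^Tq_i$. By (c), $\|b_i\|^2\le1+\zeta$ for all $i$.

For $Y\succ0$, the matrix $FYF^T/\max_{i\in W}b_i^TYb_i$ lies in $P(W)$. By (a) and (b), its inner product with $A^{-1}$ is at most $m'$. Hence
$$\max_{i\in W}b_i^TYb_i\ge\operatorname{tr}Y/m'.\tag{11}$$

Start with $B=(3m/\zeta)I$. We maintain $B\succ0$ and $\operatorname{tr}B^{-1}\le\zeta/3$. In one step, put $\tilde B=B-\theta I$, choose $i\in W$ to maximize $b_i^T\tilde B^{-2}b_i$, and replace $B$ by $\tilde B+b_ib_i^T$.

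We have $\tilde B\succeq(2/\zeta)I$, so $b_i^T\tilde B^{-1}b_i\le\zeta$. The Sherman–Morrison formula and (11) give
$$\operatorname{tr}(\tilde B+b_ib_i^T)^{-1}\le\operatorname{tr}\tilde B^{-1}-\theta\operatorname{tr}\tilde B^{-2}\le\operatorname{tr}\tilde B^{-1}-\theta\operatorname{tr}(B^{-1}\tilde B^{-1})=\operatorname{tr}B^{-1}.$$
So the invariant is preserved.

After $k_0=\lceil3m/(\theta\zeta^2)\rceil$ steps, let $u$ be uniform on the chosen indices. Since $B\succ0$, we have $F^T\Sigma(u)F\succeq(1-\zeta)\theta I$. Thus, for every $i=1,\dots,n$,
$$q_i^T\Sigma(u)^{-1}q_i\le m\,\frac{(1+3\zeta)(1+\zeta)^2}{1-\zeta}\le m(1+8\zeta)\le m+\gamma.\qquad∎$$

The core set comes from the greedy removal procedure of [19].

**Lemma 8.** *Let $\epsilon\ge\gamma/d$, and let $u$ be as in Lemma 7. In $\Pi$ operations one can find $X\subseteq S$ with $|X|\le d+\lceil d/\epsilon\rceil$ and $\operatorname{vol}E(u)\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X)$.*

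**Proof.** Let $k=d+\lceil d/\epsilon\rceil\ge m$. If $k_0\le k$, take the support of $u$ and apply Lemma 1.

Otherwise, consider a multiset of size $j>k$ with $B=\sum q_iq_i^T\succ0$. Its values $q_i^TB^{-1}q_i$ sum to $m$. Deleting the element with the smallest value multiplies $\det B$ by at least $1-m/j$. Repeat until $k$ elements remain, and let $w$ be uniform on them and $X$ its support. Then
$$\frac{\det\Sigma(w)}{\det\Sigma(u)}\ge\frac{k_0^m}{k^m}\cdot\frac{\binom km}{\binom{k_0}m}\ge\prod_{j=0}^{d}\Big(1-\frac jk\Big)\ge(1+\epsilon)^{-d}.$$
Now apply Lemma 1 with $\gamma/d\le\epsilon$. ∎

## 12. Complexity Result

**Theorem 3.** *Let $S$ be a set of $n$ points that affinely spans $\mathbb R^d$. Let $0<\gamma\le1$ and $\epsilon\ge\gamma/d$. A Las Vegas algorithm computes a $\gamma$-optimal design, an ellipsoid $E\supseteq S$, and a set $X\subseteq S$ with $|X|\le d+\lceil d/\epsilon\rceil$, such that*
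$$\operatorname{vol}E\le(1+\gamma)\operatorname{vol}\mathrm{MVEE}(S)\qquad\text{and}\qquad\operatorname{vol}E\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X).$$
*Its expected number of operations in the real-number model is $O(n\kappa\gamma^{-1/3}\Lambda^6)+\Pi$. In particular, for every fixed $\delta>0$ there is a constant $C$ for which the expected cost is*
$$O\big(nd^{1+\delta}\gamma^{-1/3}\log^6(2/\gamma)+(d/\gamma)^C\big).$$

**Proof.** Suppose that (S1)–(S3) hold. By Theorem 1, the ideal run ends with a $\mu_{\min}$-centered matrix. Lemmas 7, 8 and 1 then give the stated output. We count the operations.

- Initialization costs $O(n\kappa)+\Pi$.
- There are $O(\Lambda)$ stages. In each, computing the $s_i$, checking $M_0$ and building the trees cost $O(n\kappa\Lambda)+\Pi$.
- By Theorem 2, all tests together have expected cost $O(n\kappa\gamma^{-1/3}\Lambda^6)+\Pi$.
- By (S3), $|W|\le r+\Pi$ throughout. The $O(N\Lambda)$ subproblems and Lemma 7 cost $(|W|+r)\Pi_1$ in total, where $\Pi_1$ is a power of $m/\gamma$ that does not depend on $\Theta$. Choosing $\Theta\ge\Pi_1$ makes this $O(n)+\Pi$.

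If no search omits a required index on the queries of the ideal run, then the actual run coincides with the ideal run. Stop the actual run if it exceeds ten times the above bound on the expected cost, or if a step is undefined. By Lemma 3, Theorem 2 and Markov's inequality, it produces a $\gamma$-optimal design with probability at least $7/10$.

We check $\gamma$-optimality in $O(n\kappa)+\Pi$ operations, and restart if the run was stopped or the check fails. The output is then always correct, and the expected number of runs is constant.

The last bound follows by taking $\kappa=m^{1+\delta/2}$ and absorbing the powers of $\log m$. ∎

**Remarks.**

- For a $(1+\epsilon)$-approximation, take $\gamma=\min\{1,d\epsilon\}$. The leading term is $nd^{1+\delta}$ for $\epsilon\ge1/d$. For smaller $\epsilon$ it is $nd^{2/3+\delta}\epsilon^{-1/3}$, up to logarithms. The corresponding term in [1] is $nd^3(\log d+1/\epsilon)$.
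- The recent bound $\omega(1,1,K)\le K+1+1/(4K)$ for $K\ge1$ [20] allows $C=O(1/\delta)$ as $\delta\to0$. Theorem 3 does not depend on it.

## 13. Extensions: Containment and Symmetric Polytopes

**Corollary 1.** *Let $S$ be as in Theorem 3, let $0<\epsilon\le1$, and fix $\delta>0$. A set $X\subseteq S$ with $|X|\le(d+1)(d+2)/2$ and $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$ can be found in*
$$O\big(nd^{1+\delta}\epsilon^{-2/3}\log^6(2/\epsilon)+(d/\epsilon)^C\big)$$
*expected operations, where $C$ depends only on $\delta$.*

**Proof.** Compute a $\gamma$-optimal design $u$ with $\gamma=\epsilon^2/49$. In the original coordinates, the matrices $q_iq_i^T$ lie in an affine space of dimension $m(m+1)/2-1$. By Carathéodory's theorem we can reduce the support $X$ of $u$ to $m(m+1)/2$ points without changing $\Sigma(u)$.

Let $w$ be an optimal design on $X$. It is $0$-optimal for $X$, and its ellipsoid in Lemma 1 is $\mathrm{MVEE}(X)$ [2]. Put $Z=\Sigma(u)^{1/2}\Sigma(w)^{-1}\Sigma(u)^{1/2}$. Then
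$$\operatorname{tr}Z=\sum_iu_iq_i^T\Sigma(w)^{-1}q_i\le m,\qquad-\log\det Z\le\operatorname{tr}Z^{-1}-m\le\gamma.$$
So $\psi(Z)\le\gamma$, and (1) gives $Z\preceq(1+4\sqrt\gamma)I$. For every $i$,
$$q_i^T\Sigma(w)^{-1}q_i-1\le(m+\gamma)(1+4\sqrt\gamma)-1\le d(1+13\sqrt\gamma)\le d(1+\epsilon)^2.$$
By (2), this is the required containment. ∎

**Corollary 2.** *Let $p_1,\dots,p_n$ span $\mathbb R^d$ linearly, and let $0<\gamma\le1$. Within the time bound of Theorem 3 one can compute a design $w$ such that $p_i^T(\sum_jw_jp_jp_j^T)^{-1}p_i\le d+\gamma$ for all $i$.*

**Proof.** Apply Theorem 3 to the points $\pm p_i$, and let $w_i$ be the total weight of $p_i$ and $-p_i$. Averaging (2) over the two signs gives $p_i^TV^{-1}p_i\le d+\gamma$. Finally, $V\preceq\sum_jw_jp_jp_j^T$. ∎

**Remark.** This is the guarantee used in [5, 6] for the John ellipsoid of $\{x:|p_i^Tx|\le1\text{ for all }i\}$, with their accuracy parameter equal to $\gamma/d$. For $n\ge d^C$ and accuracy parameter at least $1/d$, it meets the dense running time asked for after Question 3.2 of [6], up to a factor $d^\delta$.

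## 14. Conclusions and Future Directions

For $n$ above a fixed power of $d$, an ellipsoid of any fixed volume ratio can be computed in time almost linear in the input. Several questions remain.

- Can the factor $\gamma^{-1/3}$ be made polylogarithmic? It comes only from the cross terms in (9). For very small $\gamma$, the high-accuracy methods of Section 3 remain preferable.
- How small can the additive term be? We have not tried to optimize it, and the algorithm as stated is not practical.
- Can containment core sets of size $O(d/\epsilon)$ be found in the same time?
- Is there a deterministic version, or one that exploits sparse input?

## References

1. E. A. Yıldırım, joint work with P. Kumar. *Approximate minimum volume enclosing ellipsoids using core sets.* Talk slides, Stony Brook University.
2. M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms.* SIAM, 2016.
3. P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.* 126 (2005), 1–21.
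4. M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Appl. Math.* 155 (2007), 1731–1744.
5. M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT 2019.
6. D. P. Woodruff and T. Yasuda. John ellipsoids via lazy updates. arXiv:2501.01801.
7. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42 (1995), 488–499.
8. X. Li, J. Yu, J. Jiang, J. Gao and A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082.
9. J. van den Brand, Y. T. Lee, A. Sidford and Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.
10. É. Objois and A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348.
11. N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58 (1999), 137–147.
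12. G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55 (2005), 58–75.
13. G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23 (1983), 171–185.
14. V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. COLT 2019.
15. A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS 2023.
16. A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. NeurIPS 2019.
17. A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001, Chapter 5.
18. J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012), 1704–1721.
19. F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra Appl.* 422 (2007), 349–359.
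20. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
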